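\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\kids}{\operatorname{children}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Concentration Constants for Markov Tree Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich obtained Gaussian concentration for contracting Markov tree processes of bounded width. Shriver removed the restriction on the width, with a constant that can exceed the optimal one by an unbounded factor. We compare an arbitrary Markov tree process with the symmetric Ising model that has the same contraction coefficients. On every tree, the variance of the Ising magnetization is exactly the largest possible variance of a Lipschitz function. It also gives the optimal sub-Gaussian constant up to a factor of $3/2$, and this factor tends to $1$ for moderate deviations. For all trees with sufficiently small contraction coefficients, and for regular trees of sufficiently high degree, it is the optimal sub-Gaussian constant exactly. A three-node example shows that branching can destroy this last equality. The proofs carry the deficit in Hoeffding's lemma from each subtree to its parent.
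\end{abstract}

\section{Introduction}
\subsection{Background}
Let $f$ be a function of $n$ random variables that is $1$-Lipschitz for the Hamming metric. We are interested in the best constant $K$ in
\begin{equation}\label{eq:K}
\log\E e^{\lambda(f-\E f)}\le\lambda^2K/8,\qquad\lambda\in\R .
\end{equation}
This inequality implies $\Prob\{f-\E f\ge t\}\le e^{-2t^2/K}$, and its validity for all such $f$ is equivalent to a transportation inequality \cite{BG}. For independent variables one may take $K=n$ \cite{Hoe,McD}, and fair coins show that this is optimal. For Markov chains with contraction coefficient $\theta<1$, Marton's inequality \cite{Mar} gives $K=n/(1-\theta)^2$.

Kontorovich \cite{Kon} treated Markov processes indexed by a tree. His main theorem assumes that every edge has contraction coefficient at most $\theta<1$ and that every level has at most $L$ nodes. It bounds the $\eta$-mixing coefficients, in breadth-first order, by
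\[
\bar\eta_{ij}\le\bigl(1-(1-\theta)^L\bigr)^{\lfloor(j-i)/L\rfloor}.
\]
Through the inequalities of \cite{CCKR,KR}, this yields \eqref{eq:K} with $K$ of order $nL^2(1-\theta)^{-2L}$.

Contraction in the Wasserstein metric was studied for chains in \cite{DGW} and for binary trees in \cite{BEG}. The strongest bound we know of for general trees is due to Shriver \cite[Theorem 1]{Shr}:
\begin{equation}\label{eq:shriver}
K=\sum_v\delta_v^2,\qquad\delta_v=\sum_{u\in T_v}\theta^{\operatorname{dist}(v,u)},
\end{equation}
where $T_v$ is the subtree rooted at $v$. Shriver noted that this constant lies between $Q$ and $Q/(1-\theta^2)$, where
\[
Q=\sum_{u,v}\theta^{\operatorname{dist}(u,v)},
\]
and he used the Ising model to show that it is optimal up to a factor of $4/(1-\theta^2)$. That factor is unbounded as $\theta\to1$.

More is known for chains. Paulin \cite{Pau} obtained $K$ of the correct order $n/(1-\theta)$ by cutting time into blocks. For sums along a stationary chain with a spectral gap, sharp constants were found by Le\'on and Perron \cite{LP} and by Fan, Jiang and Sun \cite{FJS}. Our concern is with branching trees and arbitrary Lipschitz functions.

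\subsection{Main results}
We improve the concentration inequalities of \cite{Kon} and \cite{Shr} directly, without estimating mixing coefficients. The quantity $Q/4$ is the variance of the number of ones in the symmetric Ising model on the tree, so no constant below $Q$ can serve for all processes. We prove the following, allowing edge-dependent contraction coefficients and node-dependent Lipschitz constants. The full statements are in Section \ref{sec:statement}.
\begin{enumerate}
\item On every tree, $\Var f\le Q/4$, and this is attained. Moreover,
\[
\Prob\{f-\E f\ge t\}\le\exp\left(-\frac{2t^2}{Q+\min\{Q/2,\;8t\max_v\delta_v\}}\right).
\]
The underlying bound on the Laplace transform (Theorem \ref{thm:main}) is never worse than \eqref{eq:shriver}, and it gives \eqref{eq:K} with $K=3Q/2$.
\item If the contraction coefficients are below a universal constant, then \eqref{eq:K} holds with the optimal value $K=Q$, whatever the depth and the degrees of the tree. The same is true for every $\theta\in[0,1]$ on regular trees of large degree (Theorem \ref{thm:exact}).
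\item The value $K=Q$ fails for some branching trees (Proposition \ref{prop:sharp}).
\end{enumerate}
Under the hypotheses of \cite{Kon}, the first result gives $K=\frac32nL(1+\theta)/(1-\theta)$. As $\theta\to1$ this has the right order in both $L$ and $1-\theta$.

The idea is as follows. The martingale method charges each node the full cost of a fair coin. However, a node that transmits the full influence of its parent cannot be fair for every state of that parent. We record its bias as the distance from a mean to a suitable \emph{center}, and we use the resulting deficit in Hoeffding's lemma to pay part of the parent's cost. The main difficulty is to collect the deficits of several siblings at once, since integrating out one subtree changes the function seen by the others.

Section \ref{sec:lemmas} contains the auxiliary lemmas. Section \ref{sec:chains} illustrates them on chains, where there are no siblings. Trees are treated in Section \ref{sec:trees}.

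\subsection{Notation and definitions}
Let $\Omega$ be a finite set with a metric $d\le1$. Let $T$ be a finite tree with root $r$. A \emph{Markov tree process} $(X_v)_{v\in T}$ has distribution
\[
p_r(x_r)\prod_{w\ne r}p_w(x_w\mid x_{\operatorname{parent}(w)}).
\]
We say that it has \emph{contraction coefficients} $\theta_w\in[0,1]$ if $x\mapsto\sum_z\varphi(z)p_w(z\mid x)$ is $\theta_w$-Lipschitz for every $1$-Lipschitz $\varphi:\Omega\to\R$. This is the Wasserstein condition of \cite{Shr}. For the discrete metric it is the condition of \cite{Kon}: any two of the measures $p_w(\cdot\mid x)$ are within $\theta_w$ in total variation.

Fix weights $c_v\ge0$. Let $\Lip_v$ be the set of $f:\Omega^{T_v}\to\R$ with
\[
|f(x)-f(x')|\le\sum_{u\in T_v}c_u\,d(x_u,x'_u).
\]
Write $\theta(u,v)$ for the product of the contraction coefficients along the path joining $u$ and $v$, with $\theta(v,v)=1$, and put
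\[
Q=\sum_{u,v\in T}c_uc_v\,\theta(u,v).
\]
Starting from the leaves, define
\[
\delta_v=c_v+\sum_{w\in\kids(v)}\beta_w,\qquad\beta_w=\theta_w\delta_w,\qquad
B_v=\sum_{w\in\kids(v)}\beta_w^2,\qquad q_v=\delta_v^2-B_v .
\]
Then $\delta_v=\sum_{u\in T_v}\theta(v,u)c_u$. Hence $q_v$ is the contribution to $Q$ of the pairs whose last common ancestor is $v$, and
\begin{equation}\label{eq:Qsum}
Q=\sum_vq_v .
\end{equation}

When we work on a subtree $T_v$, the symbols $\E_\pi$ and $\Var_\pi$ refer to the process on $T_v$ started from $X_v\sim\pi$. We write $\E_x$ and $\Var_x$ when $\pi$ is the point mass at $x$. Finally, let
\[
J(u)=u-\log(1+u),\qquad J_s(u)=\min_{|a|\le s}J(u+a),
\]
with $J=+\infty$ on $(-\infty,-1]$. Both functions are convex, nonnegative and zero at $0$. For $|u|\le1/2$,
\begin{equation}\label{eq:J}
\tfrac13u^2\le J(u)\le u^2,\qquad\tfrac23|u|\le|J'(u)|\le2|u|,\qquad J''(u)\ge\tfrac49 .
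\end{equation}

\section{Contraction and centering}\label{sec:lemmas}
A \emph{center} on $T_v$ is a map $M:\Lip_v\to\R$ that is monotone and satisfies $M(f+a)=Mf+a$ for constants $a$. Examples are $\E_\pi f$ and $\log\E_\pi e^f$, as well as maxima, minima and medians of centers. Every center satisfies $|Mf-Mg|\le\|f-g\|_\infty$. So applying a center to one block of variables does not increase the Lipschitz constants in the other variables.

The following notation will be used at every node $v$. We drop the subscript from $\delta_v,q_v,B_v$, and label the children $1,\dots,k$ so that $\beta_1\ge\dots\ge\beta_k$. Given $X_v=x$, the blocks $Y_w=(X_u)_{u\in T_w}$ are independent. Let $\E^w$ and $\Var^w$ act on $Y_w$ alone. For $f\in\Lip_v$ and centers $M_w$ on $T_w$, set
\begin{equation}\label{eq:u}
N_w=\E_x[f\mid Y_1,\dots,Y_w],\qquad u_w=\E^wN_w-M_wN_w,\qquad\bar u_w(x,f)=\E_xu_w .
\end{equation}
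Thus $u_w$ is a function of $x,Y_1,\dots,Y_{w-1}$.

The first assertion of the next lemma is the usual propagation of Lipschitz constants, as in \cite{Shr}. The second says that a large change in the mean forces a change in the bias of every child.

\begin{lemma}\label{lem:contr}
For $f\in\Lip_v$, the map $x\mapsto\E_xf$ is $\delta$-Lipschitz. Suppose that $f\le f'$ in $\Lip_v$ and put $\gamma=\E_xf-\E_{x'}f'$. Then $\gamma\le\delta$, and for each child $w$,
\[
\bar u_w(x,f)-\bar u_w(x',f')\ge\gamma-\delta+\beta_w .
\]
\end{lemma}
\begin{proof}
By induction and the definition of $\theta_w$, integrating out $Y_w$ adds at most $\beta_w$ to the Lipschitz constant in $x$. This proves the first assertion, and $\gamma\le\delta$ follows because $d\le1$.

The quantity $\E_xM_wN_w$ is obtained from $f$ by integrating out every block except $Y_w$, to which we apply $M_w$. It is therefore monotone in $f$ and $(\delta-\beta_w)$-Lipschitz in $x$. Since $\bar u_w(x,f)=\E_xf-\E_xM_wN_w$, the last assertion follows.
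\end{proof}

For $0<\gamma\le\delta$ we write $\gamma_w=(\gamma-\delta+\beta_w)_+$. Then $\gamma_w\le\gamma\beta_w/\delta$. So for any set $I$ of children,
\begin{equation}\label{eq:gamma}
\sum_{w\in I}\gamma_w\le\gamma,\qquad
\gamma^2-\sum_{w\in I}\gamma_w^2\le\delta^2-\sum_{w\in I}\beta_w^2 .
\end{equation}
Indeed, the first inequality shows that the left side of the second is nondecreasing in $\gamma$.

The least cost of two biases at distance $s\ge0$ is measured by
\[
\Phi_y(s)=\min_u\{yJ(u+s)+(1-y)J(u)\},\qquad0<y<1 .
\]

\begin{lemma}\label{lem:phi}
Let $\alpha=1/1152$ and $0<y<1$.
\begin{enumerate}
\item[(a)] $\Phi_y(0)=0$, and $0\le\Phi_y'(s)\le s/4$ for $s>0$.
\end{enumerate}
Let $\gamma_1,\dots,\gamma_k\ge0$ be any numbers with $\sum_w\gamma_w\le\gamma\le1/4$. Put $\tilde q=\gamma^2-\sum_w\gamma_w^2$ and $\Delta=8\bigl(\Phi_y(\gamma)-\sum_w\Phi_y(\gamma_w)\bigr)$. Then
\begin{enumerate}
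\item[(b)] $\Delta\le\tilde q+\gamma\sum_{w\ge2}\gamma_w^2$;
\item[(c)] $\Delta\le\tilde q-\alpha\tilde q^{\,2}+3\gamma^2\sum_w\gamma_w^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s>0$ the minimizer is unique and smooth in $s$. Write it as $u=-a'$, $u+s=a$, with $a>0$ and $0<a'<1$. Stationarity gives
\[
\Phi_y'(s)=\frac{ya}{1+a}=\frac{(1-y)a'}{1-a'} .
\]
Solving, we get $y=a'(1+a)/s$ and $\Phi_y'(s)=aa'/s$. In terms of $\zeta(s)=(a'-a)/s\in(-1,1)$, these read
\[
\Phi_y'(s)=\frac s4(1-\zeta^2),\qquad2y-1=\zeta+\frac s2(1-\zeta^2).
\]
The first identity proves (a). Differentiating the second gives
\[
\zeta'=-\frac{1-\zeta^2}{2(1-s\zeta)} .
\]
So on $(0,1/4]$ both $\zeta$ and $\zeta^2$ are $1$-Lipschitz, $\zeta$ is decreasing, and $\zeta'\le-1/3$ wherever $|\zeta|\le1/2$.

For (b), write
\[
\tilde q-\Delta=\int_{\gamma_1}^\gamma2s\zeta^2\,ds-\sum_{w\ge2}\int_0^{\gamma_w}2s\zeta^2\,ds .
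\]
We have $\gamma^2-\gamma_1^2\ge\sum_{w\ge2}\gamma_w^2$, and $\zeta^2$ varies by at most $\gamma$ on $(0,\gamma]$. Hence the right side is at least $-\gamma\sum_{w\ge2}\gamma_w^2$.

For (c), let $Z(s)=\bigl(\int_0^12t\,\zeta(st)^2\,dt\bigr)^{1/2}$, which is $1$-Lipschitz on $(0,1/4]$. Put $Z=Z(\gamma)$ and $S=\sum_w\gamma_w^2$. Since $\sum_w\gamma_w(\gamma-\gamma_w)\le\tilde q$, the Cauchy--Schwarz inequality gives $\sum_w\gamma_w^2(\gamma-\gamma_w)\le\gamma\sqrt{S\tilde q}$. Therefore
\[
\tilde q-\Delta\ge\gamma^2Z^2-\sum_w\gamma_w^2(Z+\gamma-\gamma_w)^2
\ge\tilde qZ^2-2Z\gamma\sqrt{S\tilde q}-\gamma^2S
\ge\tfrac12\tilde qZ^2-3\gamma^2S .
\]
The set of $s\in(0,\gamma]$ with $|\zeta(s)|\le\gamma/12$ has length at most $\gamma/2$. Thus $Z^2\ge\frac14(\gamma/12)^2\ge\tilde q/576$, which proves (c).
\end{proof}

New centers are produced by a monotone version of McShane's extension formula \cite{McS}.

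\begin{lemma}\label{lem:select}
Let $A_x(f)\in[0,\infty)$ be defined for $x\in\Omega$ and $f\in\Lip_v$, and be unchanged when a constant is added to $f$. Suppose that whenever $f\le f'$ and $\gamma=\E_xf-\E_{x'}f'>0$,
\begin{equation}\label{eq:pair}
yA_x(f)+(1-y)A_{x'}(f')\ge\Phi_y(\gamma)\qquad\text{for all }0<y<1 .
\end{equation}
Then there is a center $M$ with $J(\E_xf-Mf)\le A_x(f)$ for all $x$ and $f$.
\end{lemma}
\begin{proof}
Write $\{u:J(u)\le A_x(f)\}=[-a_x^-(f),a_x^+(f)]$, and note that $a_x^-(f)<1$. We claim that $f\le f'$ implies
\begin{equation}\label{eq:order}
\E_xf-a_x^+(f)\le\E_{x'}f'+a_{x'}^-(f') .
\end{equation}
If not, then $\gamma=a+a'$ for some $a>a_x^+(f)$ and $a'\in(a_{x'}^-(f'),1)$. Choose $y\in(0,1)$ with $yJ'(a)+(1-y)J'(-a')=0$. By convexity,
\[
\Phi_y(\gamma)=yJ(a)+(1-y)J(-a')>yA_x(f)+(1-y)A_{x'}(f'),
\]
contradicting \eqref{eq:pair}. Now let
\[
Mf=\sup\{\E_xg-a_x^+(g):x\in\Omega,\ g\in\Lip_v,\ g\le f\}.
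\]
By \eqref{eq:order}, $\E_xf-a_x^+(f)\le Mf\le\E_xf+a_x^-(f)$ for every $x$. Clearly $M$ is a center.
\end{proof}

\section{Markov chains}\label{sec:chains}
We first show how to use the deficit of a single child. This is all that a chain requires, and it will also be one of the two cases in the proof for trees.

Call $\kappa$ \emph{admissible} for $T_v$ if there is a center $M$ such that, for all $f\in\Lip_v$ and all $\pi$,
\begin{equation}\label{eq:adm}
D_\pi(f):=\kappa+\E_\pi f-\log\E_\pi e^f\ \ge\ J(\E_\pi f-Mf).
\end{equation}
In particular, $\log\E_\pi e^{f-\E_\pi f}\le\kappa$. Inequality \eqref{eq:adm} is equivalent to
\[
\E_\pi e^{f-Mf}\le e^\kappa(1+\E_\pi f-Mf).
\]
This is linear in $\pi$, so \emph{it suffices to check \eqref{eq:adm} for point masses}. For a single node it is the chord bound in the proof of Hoeffding's lemma \cite{Hoe}, whose optimized form was used by Rio \cite{Rio} for independent variables.

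Given constants $\kappa_w$ for the children of $v$, we write
\[
D_x^0(f)=\sum_w\kappa_w+\E_xf-\log\E_xe^f .
\]

\begin{lemma}\label{lem:one}
If $\kappa_w$ is admissible for $T_w$ for each child $w$ of $v$, then $\sum_w\kappa_w+(\delta^2-\beta_1^2)/8$ is admissible for $T_v$. Here $\beta_1=0$ if $v$ is a leaf.
\end{lemma}
\begin{proof}
Integrate out $Y_k,\dots,Y_2$ using $\log\E^we^{N_w}\le\kappa_w+N_{w-1}$, and then apply \eqref{eq:adm} to $N_1$. This gives $D_x^0(f)\ge J(\bar u_1(x,f))$. For $f\le f'$ and $\gamma>0$ as in Lemma \ref{lem:select}, Lemmas \ref{lem:contr} and \ref{lem:phi}(a) and \eqref{eq:gamma} give
\[
yD_x^0(f)+(1-y)D_{x'}^0(f')\ge\Phi_y(\gamma_1)
\ge\Phi_y(\gamma)-\frac{\gamma^2-\gamma_1^2}8
\ge\Phi_y(\gamma)-\frac{\delta^2-\beta_1^2}8 .
\]
For a leaf the same holds with $D^0_x=0$ and $\gamma_1=0$. Apply Lemma \ref{lem:select} to $A_x=D_x^0+(\delta^2-\beta_1^2)/8$.
\end{proof}

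On a chain $\delta^2-\beta_1^2=q$, so \eqref{eq:Qsum} gives \eqref{eq:K} with $K=Q$. At a branching node the lemma discards the deficits of the children $2,\dots,k$, and it does not even give the correct variance.

\section{Markov tree processes}\label{sec:trees}
\subsection{Preliminaries}\label{sec:prelim}
Let $b_v=\sum_{w\ge2}\beta_w^2$, the sum being over all children of $v$ except the first. This is the amount lost in Lemma \ref{lem:one}. Since $q_v\ge2\beta_1\sum_{w\ge2}\beta_w\ge2b_v$,
\begin{equation}\label{eq:half}
\sum_vb_v\le Q/2 .
\end{equation}

In the step from a child $w$ to its parent, only the initial laws $\pi=p_w(\cdot\mid x)$ are used. We may then \emph{clip} $M_w$, replacing it by the median of the three centers
\[
M_w,\qquad\min_x\E_{p_w(\cdot\mid x)},\qquad\max_x\E_{p_w(\cdot\mid x)} .
\]
For these laws $\pi$, clipping moves $\E_\pi f-M_wf$ towards $0$ without crossing it. So it does not increase $J$ or $J_s$ of this quantity. After clipping, Lemma \ref{lem:contr} gives
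\begin{equation}\label{eq:clip}
|u_w|\le\beta_w .
\end{equation}
From now on the centers in \eqref{eq:u} are clipped.

\subsection{Statement of results}\label{sec:statement}
\begin{theorem}\label{thm:main}
For every Markov tree process with contraction coefficients $(\theta_w)$, every $f\in\Lip_r$ and every $\lambda\in\R$,
\[
\log\E e^{\lambda(f-\E f)}\le\frac{\lambda^2}8\Bigl(Q+\sum_vb_v\min\{1,4|\lambda|\delta_v\}\Bigr).
\]
\end{theorem}

For comparison, the constant in \eqref{eq:shriver} is $Q+\sum_vB_v$, and $b_v<B_v$ whenever $B_v>0$.

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, $\Var f\le Q/4$, and \eqref{eq:K} holds with $K=3Q/2$. If $Q>0$ and $\delta_*=\max_v\delta_v$, then for $t>0$,
\[
\Prob\{f-\E f\ge t\}\le\exp\left(-\frac{2t^2}{Q+\min\{Q/2,\,8\delta_*t\}}\right).
\]
\end{corollary}
\begin{proof}
For the variance, let $\lambda\to0$. By \eqref{eq:half}, the sum in Theorem \ref{thm:main} is at most $\frac Q2\min\{1,4|\lambda|\delta_*\}$, which gives $K=3Q/2$. For the tail bound, apply Markov's inequality with $\lambda=4t/(Q+\min\{Q/2,8\delta_*t\})\le4t/Q$.
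\end{proof}

The correction term can be removed altogether under a local condition.

\begin{theorem}\label{thm:exact}
There is a universal constant $\eps_0>0$ with the following property. Suppose that for every node $v$ and each of its children $w$,
\begin{equation}\label{eq:weak}
\beta_w\le\eps_0\max\{\delta_v,\delta_w\}.
\end{equation}
Then for every Markov tree process with contraction coefficients $(\theta_w)$ and every $f\in\Lip_r$,
\[
\log\E e^{\lambda(f-\E f)}\le\lambda^2Q/8,\qquad\lambda\in\R .
\]
\end{theorem}

Condition \eqref{eq:weak} holds for every tree and all weights if $\theta_w\le\eps_0$ for all $w$. It also holds on the complete $k$-ary tree with $k\ge1/\eps_0$, for arbitrary coefficients and weights that depend only on the level, because then $\beta_w\le\delta_v/k$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every $T$, $(\theta_w)$ and $(c_v)$, there are a two-state process and an $f\in\Lip_r$ with $\Var f=Q/4$. For this pair, \eqref{eq:K} fails for every $K<Q$.
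\item[(b)] On the tree consisting of a root and two leaves, with $\theta_1=\theta_2=3/4$, there are weights, a two-state process and an $f\in\Lip_r$ for which \eqref{eq:K} fails with $K=Q$.
\end{enumerate}
\end{proposition}

To compare with \cite{Kon}, suppose that $T$ has $n$ nodes with at most $L$ in each level, that $c_v=1$, and that $\theta_w\le\theta<1$. Nodes in levels $i$ and $j$ are at distance at least $|i-j|$, so $Q\le nL(1+\theta)/(1-\theta)$. Corollary \ref{cor:main} gives
\[
\Prob\{f-\E f\ge t\}\le\exp\left(-\frac{4(1-\theta)\,t^2}{3(1+\theta)\,nL}\right).
\]
Now take a long path with $L-1$ leaves attached to each of its nodes, and all coefficients equal to $\theta$. As the length grows, the limit of $Q/n$ is at least $\theta^2L(1+\theta)/(1-\theta)$. So the constant $K=\frac32nL(1+\theta)/(1-\theta)$ is optimal within a factor of $3/(2\theta^2)$. On the same trees the limit of $\sum_v\delta_v^2/n$ is at least $\theta^2L/(1-\theta)^2$, so the gain over \eqref{eq:shriver} is unbounded as $\theta\to1$.

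\subsection{Proof of Theorem \ref{thm:main}}
Replacing $f$ by $\lambda f$ and $c_v$ by $|\lambda|c_v$, we may take $\lambda=1$. By \eqref{eq:Qsum}, it suffices to prove by induction from the leaves that
\[
\kappa_v=\sum_{w\in\kids(v)}\kappa_w+\frac{q_v+b_v\min\{1,4\delta_v\}}8
\]
is admissible for $T_v$. If $k\le1$ or $\delta\ge1/4$, this is Lemma \ref{lem:one}. So let $k\ge2$ and $\delta<1/4$, and put $b=b_v$ and $\eps=3b/4$.

For $w\ge2$ we have $|u_w|\le\beta_w\le1/8$. Since $J(u)\le u^2/(2(1-|u|))$ for $|u|<1$,
\begin{equation}\label{eq:budget}
\sum_{w\ge2}J(u_w)\le\eps .
\end{equation}
Fix $x$ and $f$. We integrate out the blocks one at a time, truncating so as to stay close to the martingale $N_w$. Let $G_k=N_k$ and
\[
G_{w-1}=\max\{\log\E^we^{G_w}-\kappa_w,\ N_{w-1}-\eps\},\qquad w=k,\dots,2 .
\]
Each $G_w$ belongs to $\Lip_i$ as a function of $Y_i$, for $i\le w$. We claim that for $1\le w\le k$,
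\begin{equation}\label{eq:sandwich}
N_w-\eps\le G_w\le N_w-\sum_{i>w}\E_x[J_\eps(u_i)\mid Y_1,\dots,Y_w].
\end{equation}
This is clear for $w=k$. If it holds for $w$, then $-\eps\le G_w-N_w\le0$, so $\E^wG_w-M_wG_w$ is within $\eps$ of $u_w$. Admissibility of $\kappa_w$ gives
\begin{equation}\label{eq:onestep}
\log\E^we^{G_w}-\kappa_w\le\E^wG_w-J_\eps(u_w).
\end{equation}
For $w\ge2$, it follows that the first term in the definition of $G_{w-1}$ obeys the upper bound in \eqref{eq:sandwich} for $w-1$. The second term obeys it by \eqref{eq:budget}, and the lower bound holds by definition. This proves the claim.

By construction, $\log\E_xe^f\le\sum_{w\ge2}\kappa_w+\log\E^1e^{G_1}$. Using \eqref{eq:onestep} and \eqref{eq:sandwich} with $w=1$, and then Jensen's inequality, we obtain
\[
D_x^0(f)\ge\sum_{w=1}^k\E_xJ_\eps(u_w)\ge\sum_{w=1}^kJ_\eps(\bar u_w(x,f)).
\]
Now let $f\le f'$ and $\gamma=\E_xf-\E_{x'}f'>0$. Then
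\begin{align*}
yD_x^0(f)+(1-y)D_{x'}^0(f')
&\ge\sum_w\Phi_y\bigl((\gamma_w-2\eps)_+\bigr)&&\text{by Lemma \ref{lem:contr}}\\
&\ge\sum_w\Phi_y(\gamma_w)-\frac{\eps\delta}2&&\text{by Lemma \ref{lem:phi}(a)}\\
&\ge\Phi_y(\gamma)-\frac{q+\delta b}8-\frac{3\delta b}8&&\text{by Lemma \ref{lem:phi}(b) and \eqref{eq:gamma}.}
\end{align*}
Lemma \ref{lem:select}, applied to $A_x=D_x^0+(q+4\delta b)/8$, completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
The preceding proof compared $G_w$ with $N_w$ in the supremum norm, which caused an error of third order in $\delta$. We now compare them in $L^2$. The error becomes of fourth order, and the negative term in Lemma \ref{lem:phi}(c) can absorb it.

For the next two lemmas, assume that
\begin{equation}\label{eq:small}
0<\delta_v\le1/6\ \text{ for all }v,\qquad\beta_w>0\ \text{ for all }w\ne r .
\end{equation}
Let $C=5000$. For a child $w$ of $v$, put $\omega_w=\beta_w/\sqrt{q_v+\beta_w^2}$. Starting from the leaves, and summing over the children of $v$, define
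\begin{equation}\label{eq:rec}
H_v=\sum_w\omega_w\Gamma_w,\qquad\Gamma_v=C(\delta_v+H_v),\qquad
\kappa_v=\sum_w\kappa_w+\frac{q_v-\alpha\delta_v^4+C\delta_v^3H_v}8 .
\end{equation}

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:small}, and define $D_\pi$ on $T_v$ as in \eqref{eq:adm} with $\kappa=\kappa_v$. There is a center $M$ on $T_v$ such that for all $f,g\in\Lip_v$, all $\pi$ and all $t>0$,
\begin{equation}\label{eq:stable}
D_\pi(g)+t\Var_\pi(g-f)\ge J_{\Gamma_v/t}(\E_\pi f-Mf).
\end{equation}
In particular, taking $f=g$ gives $D_\pi(g)\ge0$.
\end{lemma}
\begin{proof}
Assume the result for the children of $v$, and clip their centers. Write $H=H_v$ and $h=g-f$. Since $q+\beta_w^2\le\delta^2$, we have $\beta_w\le\delta\omega_w$. Also $\beta_w\le\delta_w\le\Gamma_w$. Hence
\begin{equation}\label{eq:BH}
B\le\sum_w\beta_w\Gamma_w\le\delta H .
\end{equation}
Put $F=(q-\alpha q^2+3\delta^2B)/8$. Then $F>0$ and $q/16\le F\le\delta^2/8$. From $q^2\ge\delta^4-2\delta^2B$ and \eqref{eq:BH} we get
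\begin{equation}\label{eq:room}
\kappa_v-\sum_w\kappa_w\ge F+576\,\delta^3H .
\end{equation}

\emph{Step 1: the center.}
Let $A_x(f)=F+\sum_wJ(\bar u_w(x,f))$. By Lemma \ref{lem:contr}, the left side of \eqref{eq:pair} is at least $F+\sum_w\Phi_y(\gamma_w)$. This is at least $\Phi_y(\gamma)$ by Lemma \ref{lem:phi}(c), because $\tilde q\le q$ by \eqref{eq:gamma} and $s-\alpha s^2$ is increasing on $[0,1]$. Lemma \ref{lem:select} gives a center $M$ with
\begin{equation}\label{eq:center}
J(\E_xf-Mf)\le F+\sum_wJ(\bar u_w(x,f)).
\end{equation}
By \eqref{eq:J} and \eqref{eq:clip}, the right side is at most $9\delta^2/8$, which is less than $J(\pm1/2)$. So \eqref{eq:J} gives
\begin{equation}\label{eq:range}
|\E_xf-Mf|\le2\delta\qquad\text{for all }x\text{ and }f .
\end{equation}

\emph{Step 2: collecting the deficits of the children.}
Fix $x$, and let $N_w,u_w,\bar u_w$ be the quantities \eqref{eq:u} for $f$. We show that for all $t>0$,
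\begin{equation}\label{eq:collect}
D_x(g)+3t\Var_xh\ge F+\sum_wJ_{\Gamma_w/t}(\bar u_w).
\end{equation}
For a leaf this is \eqref{eq:room}. Otherwise, let $G_k=g$, with the coordinate $v$ fixed at $x$, and for $w=k,\dots,1$ define
\[
G_{w-1}=\max\{\log\E^we^{G_w}-\kappa_w,\ \E^wG_w-\beta_w^2\},\qquad\xi_w=\E^wG_w-G_{w-1}.
\]
Again $G_w$ belongs to $\Lip_i$ in each block $Y_i$. The variable $\xi_w$ is the smaller of $\beta_w^2$ and the deficit of $G_w$ on $T_w$, so $0\le\xi_w\le\beta_w^2$. Let $S=\sum_w\xi_w$. Since $\log\E_xe^g-\sum_w\kappa_w\le G_0=\E_xg-\E_xS$, we have
\[
D_x^0(g)\ge\E_xS .
\]
Moreover, $G_w-N_w=\E_x[h-\sum_{i>w}\xi_i\mid Y_1,\dots,Y_w]$, and $\xi_1,\dots,\xi_w$ do not depend on $Y_w$. By orthogonality of martingale differences,
\[
U:=t\sum_w\E_x\Var^w(G_w-N_w)=t\Var_x(h-S).
\]

Let $\tilde u_w$ be the point of $[u_w-\Gamma_w/t,\,u_w+\Gamma_w/t]$ nearest to $0$. Then $J(\tilde u_w)\le\beta_w^2$, so \eqref{eq:stable} for the pair $N_w,G_w$ on $T_w$ gives
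\[
\xi_w+t\Var^w(G_w-N_w)\ge J(\tilde u_w).
\]
Put
\[
S'=\sum_wJ(\tilde u_w),\qquad A=\sum_wJ(\E_x\tilde u_w),\qquad W=\E_xS-A .
\]
Then $\E_x(S'-S)_+\le U$. By \eqref{eq:J}, $\E_xS'-A\ge\frac29\sum_w\Var_x\tilde u_w$. In particular, $W\ge-U$.

The function $J$ is $2\beta_w$-Lipschitz on the range of $\tilde u_w$. So the Minkowski and Cauchy--Schwarz inequalities give
\[
\Var_xS'\le4B\sum_w\Var_x\tilde u_w\le18B(\E_xS'-A).
\]
As $S$ and $S'$ take values in $[0,B]$,
\[
\Var_x(S-S')\le B\,\E_x|S-S'|\le B(\E_xS-\E_xS'+2U).
\]
Together these give $\Var_xS\le36B(W+2U)$. For $t\le t_0:=1/(288B)$ it follows that
\[
U\le2t\Var_xh+2t\Var_xS\le2t\Var_xh+\tfrac14(W+2U).
\]
Thus $-W\le U\le4t\Var_xh+W/2$, and so $W\ge-3t\Var_xh$. Since $|\E_x\tilde u_w-\bar u_w|\le\Gamma_w/t$, we have proved that
\[
D_x^0(g)+3t\Var_xh\ge\sum_wJ_{\Gamma_w/t}(\bar u_w),\qquad t\le t_0 .
\]
For $t>t_0$, this inequality at $t_0$ and \eqref{eq:BH} show that the left side is at least
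\[
\sum_wJ(\bar u_w)-\frac2{t_0}\sum_w\beta_w\Gamma_w\ge\sum_wJ(\bar u_w)-576\,\delta^3H .
\]
In both cases \eqref{eq:collect} follows from \eqref{eq:room}.

\emph{Step 3: point masses.}
On the box $|z_w|\le\beta_w$, the function $\Psi(z)=(F+\sum_wJ(z_w))^{1/2}$ satisfies, for $z_w\ne0$,
\[
|\partial_w\Psi|\le\frac{|z_w|}{\sqrt{q/16+z_w^2/3}}\le4\omega_w .
\]
By \eqref{eq:center}, the square root of the right side of \eqref{eq:collect} is therefore at least $\sqrt{J(\E_xf-Mf)}-4H/t$. By \eqref{eq:J}, the slope of $\sqrt J$ is at least $1/3$ in absolute value on $[-1/2,1/2]\setminus\{0\}$. Hence
\begin{equation}\label{eq:dirac}
D_x(g)+3t\Var_xh\ge J_{12H/t}(\E_xf-Mf).
\end{equation}
Taking $f=g$ and $t\to\infty$, we also get
\begin{equation}\label{eq:diag}
D_x(g)\ge J(\E_xg-Mg)\ge0 .
\end{equation}

\emph{Step 4: general initial laws.}
Fix $\pi$, and put
\[
a_x=\E_xh-\E_\pi h,\qquad l_0=Mf+\E_\pi h,\qquad s=(12H+\delta)/t .
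\]
Let $l$ be the point of $[l_0-s,l_0+s]$ nearest to $Mg$, and let $z_x=\E_xg-l$. By \eqref{eq:range} and Lemma \ref{lem:contr}, both $Mg$ and $l_0$ are within $3\delta$ of $\E_xg$. Since $l$ lies between them, $|z_x|\le3\delta\le1/2$.

Consider the interval
\[
\{l':J(\E_xg-l')\le D_x(g)+3t\Var_xh\}.
\]
It contains $Mg$, by \eqref{eq:diag}. Since $\E_xf-Mf=\E_xg-l_0-a_x$, it also contains a point within $12H/t+|a_x|$ of $l_0$, by \eqref{eq:dirac}. So it contains a point between $Mg$ and $l$ whose distance from $l$ is at most
\[
(|a_x|-\delta/t)_+\le ta_x^2/(4\delta).
\]
As $|J'|\le6\delta$ on $[-3\delta,3\delta]$, it follows that
\[
J(z_x)-D_x(g)\le\rho_x:=3t(\Var_xh+a_x^2).
\]
We also have $J(z_x)-D_x(g)\le1/4$, and $e^a\le1+\frac43a_+$ for $a\le1/4$. Thus
\[
\E_xe^{g-l-\kappa_v}=(1+z_x)\,e^{J(z_x)-D_x(g)}\le1+z_x+2\rho_x .
\]
The $\pi$-average of $\rho_x$ is $3t\Var_\pi h$. With $z=\E_\pi g-l\ge-1/2$, averaging gives
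\[
e^{z-D_\pi(g)}\le1+z+6t\Var_\pi h\le(1+z)\,e^{12t\Var_\pi h}.
\]
Therefore $D_\pi(g)+12t\Var_\pi h\ge J(z)\ge J_s(\E_\pi f-Mf)$. Replacing $t$ by $t/12$ proves \eqref{eq:stable}, because $12(12H+\delta)\le\Gamma_v$.
\end{proof}

The positive error term in \eqref{eq:rec} may exceed the negative one at a given node, but under \eqref{eq:weak} it does not do so in total.

\begin{lemma}\label{lem:sum}
Assume \eqref{eq:small} and \eqref{eq:weak}. If $\eps_0$ is a sufficiently small universal constant, then $\kappa_r\le Q/8$.
\end{lemma}
\begin{proof}
At each node, $q\ge\delta(\delta-\beta_1)\ge\delta\sum_{w\ge2}\beta_w$. Hence $q+\beta_w^2\ge\delta\beta_w$ for every child, including the first, and $\sum_{w\ge2}\omega_w\le1$. Thus
\begin{equation}\label{eq:omega}
\omega_w^2\le\beta_w/\delta,\qquad\sum_w\omega_w\le2 .
\end{equation}
Let $u$ be a descendant of $v$ at distance $m\ge1$. Let $\omega(v,u)$ be the product of the $\omega_w$ along the path, and put $R=\delta_u/\delta_v$ and $\tau=\eps_0^{m/16}$. By \eqref{eq:omega},
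\[
\omega(v,u)^2\le\prod_w\frac{\beta_w}{\delta_{\operatorname{parent}(w)}}=R\prod_w\theta_w ,
\]
where the products run over the edges of the path. All factors in both products are at most $1$. By \eqref{eq:weak}, one of the two products has at least $m/2$ factors that are at most $\eps_0$. So $\omega(v,u)\le\tau^4\max\{1,R\}^{1/2}$. Considering the cases $R\le\tau$ and $R>\tau$, we find that $\omega(v,u)R\le\tau(\omega(v,u)+R^4)$, that is,
\[
\omega(v,u)\,\delta_v^3\delta_u\le\tau\bigl(\omega(v,u)\,\delta_v^4+\delta_u^4\bigr).
\]
Sum this over all such pairs at distance $m$. By \eqref{eq:omega}, and since $u$ determines $v$, the sum is at most $\tau(2^m+1)\sum_v\delta_v^4$.

Unfolding \eqref{eq:rec} gives $H_v=\sum_{u\in T_v\setminus\{v\}}C^{\operatorname{dist}(v,u)}\omega(v,u)\delta_u$. Therefore
\[
C\sum_v\delta_v^3H_v\le C\sum_{m\ge1}\bigl(3C\eps_0^{1/16}\bigr)^m\sum_v\delta_v^4\le\alpha\sum_v\delta_v^4
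\]
when $\eps_0$ is small enough. The lemma follows from \eqref{eq:rec} and \eqref{eq:Qsum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Condition \eqref{eq:weak} is unchanged by scaling the weights, so we take $\lambda=1$. It remains to remove assumption \eqref{eq:small}.

Call $v$ \emph{large} if $\delta_v>1/6$. Cut every edge that has a large endpoint or has $\beta_w=0$. Whenever the edge from $v$ to a child $w$ is cut, add $\beta_w$ to $c_v$. In the resulting forest all the $\delta_v$ are unchanged, and \eqref{eq:weak} still holds on the remaining edges. The values $Q_P$ of its components $P$ satisfy
\[
\sum_PQ_P=Q+\sum_{\text{cut}}\beta_w^2 .
\]
Suppose that $\kappa_P$ bounds $\log\E_\pi e^{g-\E_\pi g}$ on $P$, for all initial laws and all $g$ that are Lipschitz for the new weights. Integrate out the components one at a time, descendants first, each time replacing the function by its conditional mean at a cost of $\kappa_P$. By Lemma \ref{lem:contr}, removing a component with root $w$ adds at most $\beta_w$ to the Lipschitz constant at the parent of $w$, which the new weights allow for. Hence $\log\E e^{f-\E f}\le\sum_P\kappa_P$.

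A component with no large node either satisfies \eqref{eq:small} or is a single node of weight $0$. For it we may take $8\kappa_P=Q_P$, by Lemmas \ref{lem:stable} and \ref{lem:sum}.

Every other component is a single node of weight $\delta>1/6$, with $Q_P=\delta^2$. Lemma \ref{lem:select} with a constant $A_x$ shows that $\sup_y\Phi_y(\delta)$ is admissible for it. By Lemma \ref{lem:phi}(c) with $k=0$ and $\gamma=1/6$, followed by (a), we have $8\Phi_y(\delta)\le\delta^2-\alpha6^{-4}$. Also $\Phi_y(\delta)\le J(\delta)\le\delta$. Using the first bound for $\delta\le16$ and the second for $\delta>16$, we may take $8\kappa_P=(1-\alpha')\delta^2$ with a universal $\alpha'>0$.

Finally, consider a cut edge from $v$ to $w$ with $\beta_w>0$. If $\delta_v\ge\delta_w$, then $v$ is large and $\beta_w^2\le\eps_0\delta_v\beta_w$. Otherwise $w$ is large and $\beta_w^2\le\eps_0\delta_w^2$. Summing over the cut edges, we obtain
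\[
8\sum_P\kappa_P\le Q+(2\eps_0-\alpha')\sum_{v\text{ large}}\delta_v^2 ,
\]
which is at most $Q$ when $\eps_0\le\alpha'/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
Both examples use the discrete metric.

For (a) we take the symmetric Ising model, as in \cite{Shr}. The root is a fair bit in $\{0,1\}$. Every other node $w$ copies its parent with probability $\theta_w$, and is otherwise a fresh fair bit. The covariance of $X_u$ and $X_v$ is $\theta(u,v)/4$, so $f=\sum_vc_vX_v$ has variance $Q/4$. Letting $\lambda\to0$ in \eqref{eq:K} forces $K\ge Q$.

For (b), let $\Omega=\{-1,1\}$, $\theta=3/4$ and $0<\lambda\le1/4$. Let $X_r$ be uniform, and define the two kernels by $\E[X_i\mid X_r]=\theta X_r-\lambda$. Their contraction coefficients equal $\theta$. Take $f=X_1+X_2$, with $c_r=0$ and $c_1=c_2=2$, so that $Q=8(1+\theta^2)$. Then
\begin{align*}
\log\E e^{\lambda(f-\E f)}
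&=2\lambda^2+\log\bigl[(\cosh\lambda-\lambda\sinh\lambda)^2+\theta^2\sinh^2\lambda\bigr]\\
&=\frac{\lambda^2Q}8+\Bigl(\frac{\theta^2}3-\frac{(1-\theta^2)^2}2\Bigr)\lambda^4+O(\lambda^6).
\end{align*}
The coefficient of $\lambda^4$ is $47/512>0$, so any sufficiently small $\lambda$ gives the required process. \qed

\medskip
The best constant in \eqref{eq:K} for given $T$, $(\theta_w)$ and $(c_v)$ thus always lies in $[Q,3Q/2]$. It equals $Q$ under \eqref{eq:weak}, and it sometimes exceeds $Q$. We have not determined it for every tree, and we do not know whether $3/2$ is the best universal factor. The value of $\eps_0$ given by our proof is very small, while the last example shows only that it must be less than $1/2$. It would be interesting to know whether two-state processes and linear functions are always extremal.

\end{document}
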